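# The Threshold Loss of Saturated Belief Propagation Can Be of Order 1/K²

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the belief propagation (BP) threshold of a fixed LDPC ensemble is lost when messages are saturated at magnitude $K$. The known guarantee requires $K$ proportional to the number of BP iterations. We show that this order cannot be improved in general.

Our examples are regular ensembles of sufficiently large degree. The channel reveals each bit with probability $1-\theta$ and otherwise sends it through a fixed symmetric channel with bounded log-likelihood ratios. Channel values are not clipped before they enter the variable nodes. One parameter $\kappa>-1$ of the fixed channel governs the loss in $\theta$. If $\kappa>1$ the loss is $\Theta(1/K^2)$, and we determine the constant in the limit of large degrees. If $\kappa<1$ it is $O(e^{-K})$. For every $\kappa$, randomly flipping a few saturated messages during an initial phase keeps the loss at $O(e^{-K})$.

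## I. Introduction

A BP decoder built in hardware keeps its log-likelihood ratios (LLRs) in an interval $[-K,K]$. Kudekar, Richardson and Iyengar [1], [2] called this decoder SatBP and asked how much of the BP threshold it gives up. They showed that if BP makes the Bhattacharyya parameter small in $\ell$ iterations, then SatBP does so too once $K$ exceeds a suitable constant multiple of $\ell$. Their proof passes through a *symmetrized* decoder, which flips saturated messages with a small probability so that all densities stay symmetric. They expected the flips to hurt, but did not prove this.

Saturation changes $\tanh(x/2)$ by at most $2e^{-K}$. One might therefore suspect that a level logarithmic in the inverse gap to the threshold is always enough. We show that it is not. In our examples with $\kappa>1$, the level needed is close to $\ell\ln\kappa$, and $\ell$ grows as the inverse square root of the gap. The flips then help: there is a range of channels on which the symmetrized decoder reaches error probability $O(e^{-K})$ while SatBP stays bounded away from zero error.

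The reason is that density evolution (DE) preserves symmetry, but symmetry can be unstable. Near the threshold, each iteration multiplies a small asymmetry by about $-\kappa$. Saturation supplies an asymmetry of order $e^{-K}$, so the decoder has about $K/\ln\kappa$ iterations to get through the bottleneck. We prove that if it misses this deadline it never recovers.

Much of the other work on saturation concerns error floors; see for example [4]. We know of no earlier polynomial lower bound on the threshold loss. The closest precedent for our mechanism is [6], where linearization and simulation show that the analogous Nishimori condition can be unstable for approximate message passing. In [5], noise was observed numerically to help a min-sum decoder. Describing DE by low-order moments is in the spirit of the Gaussian approximation [7], whose error we have to control here. The inverse square root law for crossing a bottleneck is classical [8].

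## II. Saturated Decoding and the Main Result

We use the standard facts on DE from [3]. Densities are probability measures on $(-\infty,+\infty]$. Variable and check node convolutions are written $\circledast$ and $\boxtimes$, and $\mathfrak E$ is the error probability. We put $u(x)=\tanh(x/2)$ and $\nu(f)=\int f\,d\nu$. For the $(d_l,d_r)$-regular ensemble let $l=d_l-1$ and $r=d_r-1$.

Let $\lfloor\mathsf a\rfloor_K$ be the law of a sample of $\mathsf a$ clipped to $[-K,K]$. Let $\Pi\mathsf a$ be the symmetric density with the same law of magnitudes as $\mathsf a$. Explicitly, $\Pi\nu(f)=\nu(\Pi^*f)$, where
$$\Pi^*f(x)=\tfrac{1+u(x)}2f(x)+\tfrac{1-u(x)}2f(-x).$$
Note that $\Pi^*u=u^2$ and $\Pi(\mathsf a\boxtimes\mathsf a')=\Pi\mathsf a\boxtimes\Pi\mathsf a'$.

**Definition 1 (Decoders, cf. [1]).** DE for SatBP over the channel $\mathsf c$ is
$$\mathsf y_0=\Delta_0,\qquad \mathsf x_{t+1}=\lfloor \mathsf c\circledast\mathsf y_t^{\circledast l}\rfloor_K,\qquad \mathsf y_{t+1}=\mathsf x_{t+1}^{\boxtimes r}.$$
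BP omits $\lfloor\cdot\rfloor_K$, and the symmetrized decoder replaces it by $\Pi\lfloor\cdot\rfloor_K$. A decoder *succeeds* if $\mathfrak E(\mathsf x_t)\to0$.

**Definition 2 (Channels).** Fix a symmetric density $\mathsf w\ne\Delta_0$ supported in $[-L,L]$, and put
$$\mathsf c_\theta=\theta\,\mathsf w+(1-\theta)\Delta_{+\infty},\qquad m_j=\mathsf w\big((1-u^2)^j\big),\qquad \kappa=\frac{m_1}{m_2}-2>-1 .$$
The family is ordered by degradation, and its entropy is proportional to $\theta$. Let $\theta^{\rm BP}$ be its BP threshold, and let $E_0=\frac12\theta^{\rm BP}\,\mathsf w\{x<0\}>0$.

If $\mathsf w$ is the BSC with crossover probability $p<1/2$, then $\kappa=1/(4p(1-p))-2$. This exceeds $1$ exactly when $p<(1-\sqrt{2/3})/2\approx0.092$.

We write $X=(1\pm\varepsilon)Y$ for $|X-Y|\le\varepsilon Y$.

**Theorem 3 (Threshold Loss).** Fix $\mathsf w$ and $\varepsilon\in(0,1)$. There are $d_0$ and $C$ such that the following hold for all $d_r\ge d_l\ge d_0$ and all $K\ge K_0(\mathsf w,\varepsilon,d_l,d_r)$.

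(i) Suppose $\kappa>1$, and put
$$G_K=\frac{2\pi^2\ln^2\kappa}{(d_r-1)\,m_1K^2}.$$
SatBP succeeds for every $\theta\le\theta^{\rm BP}-(1+\varepsilon)G_K$. For every $\theta\ge\theta^{\rm BP}-(1-\varepsilon)G_K$ it has $\mathfrak E(\mathsf x_t)\ge E_0$ at all iterations.

(ii) If $\kappa<1$, SatBP succeeds for every $\theta\le\theta^{\rm BP}-Cd_re^{-K}$.

(iii) For any $\kappa$ and every $\theta\le\theta^{\rm BP}-Cd_re^{-K}$, the symmetrized decoder has $\limsup_t\mathfrak E(\mathsf x_t)\le3e^{-K}$. If the flips are switched off after a suitable number of iterations, it succeeds.

(iv) Fix a target in $(0,E_0)$. For all small enough $\delta>0$, BP at $\theta=\theta^{\rm BP}-\delta/(rm_1)$ needs $(1\pm\varepsilon)\pi\sqrt{2/\delta}$ iterations to bring $\mathfrak E$ below the target.

*Discussion:* By (i) and (iv), the level needed for $\kappa>1$ is $(1\pm O(\varepsilon))\,\ell\ln\kappa$. So the linear dependence on $\ell$ in [1], [2] is unavoidable.

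The output of the symmetrized decoder is a mixture of the SatBP output and the output conditioned on the complement of the no-flip event of [2, Section IV]. By (i) and (iii), the second component can have the smaller error probability. This disproves the expectation stated there and in [1].

## III. Density Evolution at Large Degrees

We use the scaled quantities
$$n=\frac{m_2}{m_1}\ln l,\qquad \gamma=\ln(nl)+1-rm_1\theta,\qquad \zeta=nl(\mathsf y-\Delta_0).$$
Unless stated otherwise $|\gamma|\le1$, so that $r\theta m_2/n\to1$ and $r\theta^2\to0$. We call $\zeta$ the *state* and put
$$a=\zeta(u),\qquad b=\zeta(u^2),\qquad D=a-b.$$
Let $\mathcal U$ be the convex set of states with $|a|,b\le R$, where $R$ is a large constant depending only on $\mathsf w$.

We fix a small $\eta\le1/20$ depending on $\mathsf w$ and $\varepsilon$. Constants in $O(\cdot)$ depend only on $\mathsf w$, $\varepsilon$ and $\eta$. The symbol $o(\cdot)$ refers to $l\to\infty$. It is uniform in $r\ge l$, in the states considered, and in all $K$ that are large enough given $l$ and $r$.

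### A. Norms

For $\alpha\in\{0,\frac12,1\}$, let $\mathcal F_\alpha$ be the set of continuous $f$ on $(-\infty,+\infty]$ with
$$|f|\le1,\qquad |f^{(j)}(x)|\le e^{-\alpha|x|}\quad(1\le j\le k_\alpha),$$
where $k_0=k_{1/2}=3$ and $k_1=6$. Put $\|\nu\|_\alpha=\sup_{f\in\mathcal F_\alpha}|\nu(f)|$. Then $\|\cdot\|_1\le\|\cdot\|_{1/2}\le\|\cdot\|_0$, and $\Pi$ is bounded in each norm. For $\alpha>0$, clipping moves a density by $O(e^{-\alpha K})$.

Define
$$\partial_1f=2f'(0),\qquad \partial_2f=2f''(0),\qquad Qf=f-f(0)-(\partial_1f)u-(\partial_2f)u^2.$$
For $f\in\mathcal F_0$ we have $|Qf|=O(|u|^3)$. Hence $\|\zeta\|_0=O(1)$ on $\mathcal U$.

For $j=1,2$ put $g_j(y)=\mathsf w\big(u^j(\cdot+y)\big)/m_2$. Using $u'=(1-u^2)/2$ and the symmetry of $\mathsf w$, we find
$$\partial_1g_1=\kappa+2,\quad \partial_2g_1=-\kappa-1,\quad \partial_1g_2=2\kappa+2,\quad \partial_2g_2=-2\kappa-1. \tag{1}$$

**Lemma 4 (Convolution Bounds).** Let $\nu,\nu'$ be signed measures of total mass zero and let $\mathsf a$ be a density.

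(i) If $\alpha=0$, or if $\nu$ and $\mathsf a$ are symmetric, then
$$\|\nu\circledast\mathsf a\|_\alpha=O(\|\nu\|_\alpha),\qquad (\nu\circledast\mathsf a-\nu)(g_j)=O(\mathsf a(|u|)\|\nu\|_\alpha).$$

(ii) If all three are symmetric, then $\|\nu\circledast\nu'\circledast\mathsf a\|_1=O(\|\nu\|_{1/2}\|\nu'\|_{1/2})$.

(iii) For $f\in\mathcal F_\alpha$ we have $(\nu\boxtimes\mathsf a)(Qf)=O(\mathsf a(|u|^3)\|\nu\|_\alpha)$. For $f\in\mathcal F_1$ we have
$$(\nu\boxtimes\nu'\boxtimes\mathsf a)(Qf)=O(\mathsf a(|u|^3)\|\nu\|_{1/2}\|\nu'\|_{1/2}).$$

*Proof.* (i) For $\alpha=0$, use translation invariance and the fact that all derivatives of $g_j(\cdot+y)-g_j$ are $O(|u(y)|)$.

For $\alpha>0$, subtract a constant so that $f(+\infty)=0$. The function $f(x+y)$ and its $x$-derivatives are $O((1+e^{-y})\min(1,e^{-\alpha x}))$. Since $\nu$ is symmetric we may apply $\Pi^*$ in $x$, which gives $O((1+e^{-y})e^{-\alpha|x|})$. Now integrate in $y$, using $\mathsf a(e^{-y})\le1$. For $g_j(\cdot+y)-g_j$ there is an extra factor $|u(y)|$, and $\mathsf a(e^{-y}|u|)\le\mathsf a(|u|)$.

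(ii) With $f(+\infty)=0$, the derivatives of $f(x+x'+y)$ of orders $0$ to $6$ are $O(e^{-(x+x'+y)/2})$. Applying $\Pi^*$ in $x$ and $x'$ gives $O(e^{-y/2}e^{-(|x|+|x'|)/2})$. Integrate one variable at a time.

(iii) Write $Qf=H\circ u$. Then $H(p)=O(|p|^3)$ and
$$H^{(j)}(p)=O\big(|p|^{(3-j)_+}(1-|p|)^{\alpha-j}\big),\qquad 1\le j\le k_\alpha .$$
Take $p=u(x)u(y)$. Each $x$-derivative of $p$ is $O(|u(y)|e^{-|x|})$, and $1-|p|\ge e^{-|x|}$. By the chain rule, the $x$-derivatives of $H(p)$ are $O(|u(y)|^3e^{-\alpha|x|})$. This proves the first bound.

For the second, take $p=u(x)u(x')u(y)$. Let $E\ge E'$ be the numbers $e^{-|x|},e^{-|x'|}$ in decreasing order, so $1-|p|\ge E$. In a mixed derivative of $H(p)$, the term containing $H^{(j)}$ has $j$ further factors. All are $O(|u(y)|E)$, and at least one is $O(|u(y)|E')$. The term is therefore
$$O(|u(y)|^3E')=O\big(|u(y)|^3e^{-(|x|+|x'|)/2}\big).$$
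Since $\nu$ and $\nu'$ have mass zero, we may replace $H(p)$ by $\int_x^\infty\!\int_{x'}^\infty\partial_x\partial_{x'}H(p)$. Then integrate one variable at a time. ∎

### B. One Iteration

Let $\Phi(\zeta,\gamma)$ be the state after one BP iteration. It is a polynomial map. Put
$$\Psi(\zeta,\gamma)=\sum_{j=1,2}e^{\gamma-1+\zeta(g_j)}\,\partial_j .$$

**Lemma 5 (BP Iteration).** On $\mathcal U$ we have $\|\Phi-\Psi\|_0=o(1)$. Now let $\zeta\in\mathcal U$ and a direction $\dot\zeta$ of mass zero be symmetric, and put $N_\alpha=\|\dot\zeta\|_\alpha+|\dot\gamma|$. In the direction $(\dot\zeta,\dot\gamma)$, the first derivative of $\Phi-\Psi$ is $o(N_\alpha)$ in $\|\cdot\|_\alpha$. The second derivative is $o(N_{1/2}^2)$ in $\|\cdot\|_1$.

*Proof.* Let $\mathsf x=\mathsf c_\theta\circledast\mathsf y^{\circledast l}$. For $k\le l$,
$$\mathsf y^{\circledast k}-\Delta_0=\frac1{nl}\sum_{i<k}\zeta\circledast\mathsf y^{\circledast i}$$
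has $\|\cdot\|_0$-norm $O(1/n)$. So a sum of at most $l$ check messages tends to zero in probability. Lemma 4(i) then gives $(\mathsf y^{\circledast l}-\Delta_0)(g_j)=(\zeta(g_j)+o(1))/n$. Since $\mathsf w(u^j)=1-m_1$ for $j=1,2$, while $\mathsf w(|u|^3)<1-m_1$, we obtain
$$nl\,\mathsf x(u^j)^r=e^{\gamma-1+\zeta(g_j)}+o(1),\qquad nl\,\mathsf x(|u|^3)^{r-2}=o(1). \tag{2}$$

Differentiating $\mathsf x$ gives
$$r\dot{\mathsf x}=\frac{r\theta}{n}\,\mathsf w\circledast\mathsf y^{\circledast(l-1)}\circledast\dot\zeta-\frac{\dot\gamma}{m_1}\big(\mathsf w\circledast\mathsf y^{\circledast l}-\Delta_{+\infty}\big).$$
By Lemma 4(i),
$$r\|\dot{\mathsf x}\|_\alpha=O(N_\alpha),\qquad r\dot{\mathsf x}(u^j)=\dot\zeta(g_j)+\dot\gamma+o(N_\alpha). \tag{3}$$
For $\alpha=0$ this does not require symmetry. A second differentiation brings a factor $O(1/n)$, so Lemma 4(i),(ii) gives $r\|\ddot{\mathsf x}\|_1=O(N_{1/2}^2/n)$.

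At the check node,
$$\Phi(f)=\sum_{j=1,2}nl\,\mathsf x(u^j)^r\,\partial_jf+nl\,\mathsf x^{\boxtimes r}(Qf). \tag{4}$$
By (2) and (3), the sum agrees with $\Psi(f)$ to the stated accuracy, and so do its two derivatives. By Lemma 4(iii), the last term and its derivatives carry the factor $nl\,\mathsf x(|u|^3)^{r-2}=o(1)$. ∎

The proof also shows that, with or without saturation,
$$\zeta\in\mathcal U\quad\Longrightarrow\quad\mathfrak E(\mathsf x)\ge\theta\,(\mathsf w\{x<0\}-o(1)). \tag{5}$$

Call a state *reduced* if $nl\,\mathsf y(|u|^3)=o(1)$. Then $\zeta=a\partial_1+b\partial_2+o(1)$. The initial state is reduced. So is any state obtained from $\mathcal U$ by one iteration of any of the three decoders, because clipping does not increase magnitudes.

Clipping changes $\mathsf x(u^j)$ by $O(e^{-K})$. So by (1) and (2), one iteration of BP or SatBP from a reduced state in $\mathcal U$ gives
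$$a^+=e^{\gamma-1+a+(\kappa+1)D}+o(1),\qquad b^+=e^{\gamma-1+a+(2\kappa+1)D}+o(1). \tag{6}$$

The errors in (6) do not vanish as $K\to\infty$, so we need a finer estimate for the asymmetry. Put
$$\chi=\zeta-\Pi\zeta,\qquad A=\|\chi\|_0,\qquad \sigma=2re^{-K}.$$
Note that $\chi(u)=D$ and $\chi(u^2)=0$.

**Lemma 6 (SatBP Iteration).** Let $\zeta^+$ be obtained from $\zeta\in\mathcal U$ by one SatBP iteration. Then, for some $\bar a$ between $a^+$ and $b^+$,
$$D^+=\bar a\big(\sigma+\chi(g_1-g_2)\big)+o(A+\sigma),\qquad \|\chi^+-D^+\partial_1\|_0=o(A+\sigma), \tag{7}$$
$$\|\Pi\zeta^+-\Phi(\Pi\zeta,\gamma)\|_\alpha=O(A+re^{-\alpha K}),\qquad\alpha\in\{\tfrac12,1\}. \tag{8}$$
Moreover, there is $\Lambda=\Lambda(l,r)$ such that, for all states and all $\theta\in[0,1]$,
$$A^++\|\Pi\zeta^+-\Phi(\Pi\zeta,\gamma)\|_1\le\Lambda(A+e^{-K}), \tag{9}$$
and $\Phi$ is $\Lambda$-Lipschitz in $\|\cdot\|_1$ on symmetric states.

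*Proof.* Let $\mathsf x$ and $\mathsf x^\circ$ be the unclipped variable node outputs for $\zeta$ and $\Pi\zeta$, and let $\tilde{\mathsf x}=\lfloor\mathsf x\rfloor_K$. The density $\mathsf x^\circ$ is symmetric. Integrating (3) with $\alpha=0$ gives
$$r\|\mathsf x-\mathsf x^\circ\|_0=O(A),\qquad r\,\mathsf x(u-u^2)=\chi(g_1-g_2)+o(A).$$
Clipping the atom $(1-\theta)\Delta_{+\infty}$ adds $(1+o(1))\sigma$ to $r\,\mathsf x(u-u^2)$. Clipping the remaining mass adds $O(\theta\sigma)$. The mean value theorem applied to $D^+=nl(\tilde{\mathsf x}(u)^r-\tilde{\mathsf x}(u^2)^r)$ proves the first part of (7).

For $f\in\mathcal F_0$, the function $F=f-\Pi^*f$ satisfies $|F|\le1-u$ and $\mathsf x^\circ(F)=0$. Clipping changes $\mathsf x(F)$ by $O(e^{-K}+\mathsf x\{x\le-K\})$. A smooth cutoff shows
$$\mathsf x\{x\le-K\}\le\mathsf x^\circ\{x\le1-K\}+O(A/r)\le e^{1-K}+O(A/r).$$
Hence $r\|\tilde{\mathsf x}-\Pi\tilde{\mathsf x}\|_0=O(A+\sigma)$. Now $\chi^+=nl(\tilde{\mathsf x}^{\boxtimes r}-(\Pi\tilde{\mathsf x})^{\boxtimes r})$. Telescoping, Lemma 4(iii) and (2) give $\chi^+(Qf)=o(A+\sigma)$. This is the second part of (7).

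Next, $r\|\Pi\tilde{\mathsf x}-\mathsf x^\circ\|_\alpha=O(A+re^{-\alpha K})$. Applying (4), (2) and Lemma 4(iii) to these two densities gives (8).

The last assertions follow from the same telescoping, with every factor that depends on the degrees bounded by a constant. ∎

## IV. Convergence of Symmetric Density Evolution

For symmetric $\zeta$ we have $\zeta(g_1)=\zeta(g_2)$. Write $g=g_2$ and $\partial=\partial_1+\partial_2$. Then $\Psi=e^{\gamma-1+\zeta(g)}\partial$ and $\partial g=1$.

Put $\operatorname{mmse}(\mathsf a)=\mathsf a(1-u^2)$. For symmetric $\mathsf a$, the Bhattacharyya parameter lies between $\operatorname{mmse}(\mathsf a)$ and its square root. It is multiplicative at variable nodes, so a BP iteration satisfies
$$\operatorname{mmse}(\mathsf x)\le\theta\operatorname{mmse}(\mathsf y)^{l/2},\qquad\operatorname{mmse}(\mathsf y^+)\le r\operatorname{mmse}(\mathsf x). \tag{10}$$
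Since $r\theta=O(\ln l)$, the quantity $\operatorname{mmse}(\mathsf y)$ at least halves at each iteration once it is at most $1/2$.

**Lemma 7 (BP Threshold).** Let $l$ be large.

(i) Suppose $\gamma\ge-\eta^2/4$. Started from a reduced symmetric state with $b>1+\eta$, BP has $\operatorname{mmse}(\mathsf y_t)\le C_{l,r}2^{-t}$.

(ii) The threshold corresponds to $\gamma^*=o(1)$. At $\gamma^*$, BP stays in $\mathcal U$ and converges in $\|\cdot\|_{1/2}$ to a fixed point $\zeta^*=\partial+o(1)$.

*Proof.* (i) By (6), $b^+=e^{\gamma-1+b}+o(1)$ while $b\le R$. So $b$ exceeds $R$ after a bounded number of iterations.

Beyond that point we use linear estimation. Let $X=\pm1$ be the transmitted bit. Given $X$, the sum of the $u$-values of $l$ check messages has mean $Xb/n$ and variance at most $b/n$. Given the output of $\mathsf w$, let $V$ be the variance of $X$. The best linear estimate from the sum has error at most $V/(1+Vb/n)$. By concavity,
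$$\operatorname{mmse}(\mathsf x)\le\frac{\theta m_1}{1+m_1b/n}.$$
Since $b^+=nl(1-\operatorname{mmse}(\mathsf x))^r$, this gives
$$b^+\ge\exp\big(\tfrac{m_1}2\min(b,n)-3\big).$$
For large $R$, the value of $b$ therefore doubles until it reaches $n$, and then exceeds a fixed power of $l$. One iteration later, $\operatorname{mmse}(\mathsf y)\le r\theta n/b=o(1)$. Now apply (10).

(ii) For fixed $\gamma>0$ and large $l$, (6) and (i) give success. For fixed $\gamma<0$, (6) keeps $b_t\le1$, and (5) gives failure. Thus $\gamma^*=o(1)$.

The condition $b_t>1+\eta$ is open in $\gamma$ and implies success, so it never holds at $\gamma^*$. BP densities are monotone under degradation and converge weakly to a fixed point [3]. The convergence holds in $\|\cdot\|_{1/2}$ because $\mathcal F_{1/2}$ is equicontinuous on $[-\infty,\infty]$. Finally, $b^*=e^{b^*-1}+o(1)$ forces $b^*=1+o(1)$. ∎

From now on put
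$$\delta=\gamma-\gamma^*=rm_1(\theta^{\rm BP}-\theta),\qquad\varphi(v)=e^v-1-v .$$
The next lemma gives a scalar recursion for the bottleneck. Its additive error vanishes with the perturbation, for fixed degrees.

**Lemma 8 (Bottleneck).** For large $l$ there is a linear functional $\xi$ with the following property. Let $0\le\delta\le1/l$. Let $\bar\zeta_0=0,\bar\zeta_1,\dots$ be reduced symmetric states with
$$\|\bar\zeta_{t+1}-\Phi(\bar\zeta_t,\gamma)\|_\alpha=O(\rho_t^\alpha),\qquad\alpha\in\{\tfrac12,1\},$$
where $\rho_t=O(1)$ is nondecreasing. As long as the states lie in $\mathcal U$, the numbers $v_t=\xi(\bar\zeta_t-\zeta^*)$ satisfy $v_t=b_t-1+o(1)$ and
$$v_{t+1}=v_t+(1\pm\eta)\big(\delta+\varphi(v_t)\big)+O(\rho_t). \tag{11}$$

*Proof.* Complete the space of symmetric measures of mass zero in $\|\cdot\|_1$. The completion contains $\partial$, as a limit of rescaled very noisy BSCs. By Lemmas 5 and 7, the derivative $\mathcal L$ of $\Phi$ in $\zeta$ at $(\zeta^*,\gamma^*)$ is within $o(1)$ of the rank-one projection $\nu\mapsto\nu(g)\partial$.

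A simple isolated eigenvalue and its spectral projection depend continuously on a bounded operator [9, Ch. IV]. Hence there are a real $\lambda=1+o(1)$ and a functional $\xi$ with
$$\xi\mathcal L=\lambda\xi,\qquad\xi(\nu)=\nu(g)+o(\|\nu\|_1).$$
In particular $v_t=b_t-1+o(1)$.

Put $\nu_t=\bar\zeta_t-\zeta^*$, $q_t=\nu_t(g)$ and $\mu_t=\delta+\sqrt{\rho_t}$. By Lemma 5, in the norm $\|\cdot\|_{1/2}$,
$$\nu_{t+1}=(e^{q_t}-1)\partial+o(\|\nu_t\|_{1/2})+O(\mu_t). \tag{12}$$

We claim that $\|\nu_t\|_{1/2}\le5|q_t|+C_1\mu_t$ for a large constant $C_1$. This holds at $t=0$, since $\nu_0=-\partial+o(1)$ and $\|\partial\|_0\le4$. Assume it at time $t$. Evaluating (12) at $g$ gives $q_{t+1}=e^{q_t}-1+o(|q_t|)+O(\mu_t)$. As $q_t$ is bounded,
$$|q_t|=O(|q_{t+1}|+\mu_t). \tag{13}$$
Then (12) reads $\nu_{t+1}=q_{t+1}\partial+o(|q_{t+1}|)+O(\mu_t)$. For large $l$ the last constant does not depend on $C_1$, which proves the claim. It follows that $v_t=q_t+o(|q_t|+\mu_t)$.

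Expand $\xi\circ\Phi$ around $(\zeta^*,\gamma^*)$, using the second derivative bound of Lemma 5:
$$v_{t+1}=\lambda v_t+(1+o(1))\delta+(1+o(1))\varphi(q_t+\delta)+o(\|\nu_t\|_{1/2}^2+\delta^2)+O(\rho_t).$$
Replacing $q_t+\delta$ by $v_t$ costs $o(v_t^2)+O(\mu_t|v_t|+\mu_t^2)$. On bounded sets $\varphi(v)$ is comparable to $v^2$. So the arithmetic-geometric mean inequality gives (11), with the first term $v_t$ replaced by $\lambda v_t$.

It remains to show $\lambda=1$. We use BP itself, for which $\rho_t=0$. At $\delta=0$ we have $v_t\to0$.

- If $\lambda<1$, some small interval around $0$ is invariant for all small $\delta\ge0$. By continuity, BP enters this interval for some $\delta>0$. It then fails by (5), contradicting the definition of $\gamma^*$.
- If $\lambda>1$, then at $\delta=0$ eventually $|v_{t+1}|\ge|v_t|$. So $v_t=0$, and hence $q_t=0$, for some $t$. By (13), $q_0=0$. But $q_0=-1+o(1)$. ∎

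By (8), Lemma 8 applies to two kinds of sequences:

- the symmetrized decoder, with $\rho_t=r^2e^{-K}$;
- the projections $\Pi\zeta_t$ of the SatBP states, with $\rho_t=r^2e^{-K}+\max_{i\le t}A_i$.

We compare (11) with the recursion
$$\bar v_{t+1}=\bar v_t+c\,(\delta'+\varphi(\bar v_t)),\qquad\bar v_0=v_0,\qquad c=1-2\eta\ \text{ or }\ 1+2\eta .$$
Its right side is increasing in $\bar v_t\ge-2$. Suppose $\rho_t/\delta'$ is small enough. Then $c=1+2\eta$ gives an upper bound on $v_t$ when $\delta\le\delta'$, and $c=1-2\eta$ gives a lower bound when $\delta\ge\delta'$.

With $\bar v=\sqrt{2\delta'}\,x$, the recursion is asymptotically an Euler scheme for $x'=1+x^2$ with step $c\sqrt{\delta'/2}$. The regions $|x|\ge X$ take $O(1/(X\sqrt{\delta'}))$ steps, since there $1/\bar v$ changes by at least a constant per step. Put $\tau(\delta')=\pi\sqrt{2/\delta'}$. As $\delta'\to0$, we obtain the following passage estimate.

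**(P)** The sequence $\bar v_t$ reaches any fixed positive level at a time asymptotic to $\tau(\delta')/c$. For $t\le(1-\varepsilon/4)\tau(\delta')/c$ it satisfies $\bar v_t\le O(\sqrt{\delta'})$.

## V. Stability Analysis

### A. Instability of Symmetry

Fix $\beta_0>0$ small compared with $\eta^2$. Run SatBP with $0\le\delta\le1/l$. Let $T$ be the first time at which $b_t>1+\eta$ or $|D_t|>\beta_0$.

**Lemma 9 (Growth of the Asymmetry).** If $\kappa<1$, then $A_t=O(\sigma)$ for $t\le T$. If $\kappa>1$, there is a constant $t_0<T$ such that:

- $A_t=O(\sigma)$ for $t\le t_0$, and $|D_{t_0}|\ge\sigma$;
- $A_t=O(|D_t|)$ and $b_t\ge1-\eta$ for $t_0\le t\le T$;
- $|D_{t+1}|=(1\pm3\eta)\kappa|D_t|$ for $t_0\le t<T$.

*Proof.* Put $M_t=\sigma+\max_{i\le t}|D_i|$. By (1), $\partial_1(g_1-g_2)=-\kappa$. Induction on (7) gives $\|\chi_t-D_t\partial_1\|_0=o(M_t)$ and
$$D_{t+1}=\bar a_t(\sigma-\kappa D_t)+o(M_t),\qquad A_t=O(M_t). \tag{14}$$
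By (6), for $t<T$ the numbers $a_{t+1}$, $b_{t+1}$ and $\bar a_t$ all equal $e^{b_t-1}+O(\beta_0)+o(1)$. In particular $\bar a_t\le1+2\eta$. If $|\kappa|<1$ and $\eta$ is small, (14) gives $M_t=O(\sigma)$.

Now let $\kappa>1$. The injected terms enter with alternating signs, and we must show that they do not cancel. For bounded $t$ we have $b_t=\bar s_t+o(1)$ and $D_t/\sigma=\bar D_t+o(1)$, where
$$\bar s_0=\bar D_0=0,\qquad\bar s_{t+1}=e^{\bar s_t-1},\qquad\bar D_{t+1}=\bar s_{t+1}(1-\kappa\bar D_t).$$
With $c_j=1/(\bar s_1\cdots\bar s_j)$ and $c_0=1$, the solution is
$$\bar D_t=\frac{(-\kappa)^{t-1}}{c_t}\sum_{j<t}c_j(-1/\kappa)^j .$$
Since $\bar s_j\uparrow1$, the $c_j$ grow subexponentially.

Write $(1-x)^2\sum_jc_jx^j=\sum_jh_jx^j$. Then $h_0=1$ and $h_1=e-2$. For $j\ge1$ and $s=\bar s_j$, the identity $\bar s_{j-1}=1+\ln s$ gives
$$h_j=c_j(1-s+s\ln s)>0,\qquad h_{j+1}-h_j=c_j\big(e^{1-s}-3+2s-s\ln s\big).$$
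The last bracket and its derivative vanish at $s=1$, and its second derivative is $e^{1-s}-1/s\le0$. So the bracket is nonpositive and $h_j$ decreases. The alternating series $\sum_jh_j(-1/\kappa)^j$ is therefore positive. Hence $|\bar D_t|\to\infty$.

Choose $t_0$ with $\bar s_{t_0}>1-\eta$ and with $|\bar D_{t_0}|$ larger than $10/\eta$ and than all earlier $|\bar D_t|$. From then until $T$, the bound $b_t\ge1-\eta$ persists, because $e^{-\eta}-O(\beta_0)-o(1)\ge1-\eta$. Thus $\bar a_t\in[1-\eta,1+2\eta]$. The remaining claims follow from (14) by induction. ∎

### B. Failure After Loss of Symmetry

Let $\kappa>1$. In the coordinates $s=a^2/b$ and $z=b/a$, equation (6) with $\gamma=o(1)$ becomes $(s^+,z^+)=\Gamma(s,z)+o(1)$, where
$$\Gamma(s,z)=\big(e^{\,s-1-s(z-1)^2},\;e^{\kappa sz(1-z)}\big). \tag{15}$$
Symmetric states have $z=1$. Note that $s(z-1)^2=D^2/b$, so asymmetry always lowers $s^+$.

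**Lemma 10 (Trap).** For large $l$, if $|D_T|>\beta_0$ and $s_T\le1+\beta_0^2/4$, then SatBP stays in $\mathcal U$ forever.

*Proof.* Put $z_+=e^\kappa$, $z_-=e^{-2\kappa z_+^2}$ and $s_-=e^{-2z_+^2-1}$. The map $\Gamma$ sends $(0,2]\times(0,z_+]$ into $\{s>s_-,\ z_-<z<z_+\}$. Let $\mathcal Q=[s_-,1]\times[z_-,z_+]$. For large $R$, the corresponding states lie in $\mathcal U$.

Let $V=e^{Ms}|z-1|$. The ratio $(V\circ\Gamma)/V$ extends to a positive continuous function on $\mathcal Q$. On the line $z=1$ it equals
$$\kappa s\,e^{M(e^{s-1}-s)}.$$
Fix $M$ so large that this exceeds $1$ on $[s_-,1]$. Then the ratio exceeds $1$ wherever $V$ is small, and it is bounded below on all of $\mathcal Q$.

Consequently, for every small $\omega>0$, we have $V\circ\Gamma>\omega$ on the compact set $\mathcal T=\mathcal Q\cap\{V\ge\omega\}$. On $\mathcal T$ we also have $z\ne1$, so the first coordinate of $\Gamma$ is less than $1$. Thus $\Gamma$ maps $\mathcal T$ into its interior. By compactness, so does every sufficiently small perturbation of $\Gamma$.

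At time $T$ we have $D^2/b\ge\beta_0^2/2$. Hence
$$s_{T+1}\le e^{-\beta_0^2/4}+o(1),\qquad|z_{T+1}-1|\ge\beta_0/2-o(1).$$
So the next state lies in $\mathcal T$, for an $\omega$ that does not depend on the degrees. It never leaves. ∎

### C. Convergence to Zero Error

**Lemma 11 (Final Phase).** Fix large degrees and $c>0$. For all large $K$, SatBP succeeds in each of the following cases.

(i) $0\le\delta\le1/l$, and it starts from a reduced state with $b>1+\eta$ and $A\le e^{-cK}$.

(ii) $\delta\ge1/l$, and it starts from $\Delta_0$.

*Proof.* Constants in this proof may depend on the degrees and on $c$. Run BP from the projection $\Pi\zeta$ of the starting state. After $j$ iterations it has $\operatorname{mmse}(\mathsf y)=O(2^{-j})$. In case (i) this is Lemma 7. In case (ii) it follows from (10) and comparison with $\delta=1/l$.

By (9), the asymmetry of SatBP and the distance of its projection from BP are at most $\Lambda_1^j(e^{-cK}+e^{-K})$, for a constant $\Lambda_1$. Take $j$ to be a small multiple of $K$. Then SatBP has $\mathsf y(1-u)\le e^{-2c'K}$ for some $c'>0$. By Markov's inequality, a check message is at least $c'K$ except with probability $e^{-c'K}$.

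A check node whose inputs are all at least $m>0$ emits at least $m-\ln r$. So if check messages are at least $m$ except with probability $p$, the next ones are at least $\min(K,lm-L)-\ln r$ except with probability $lrp$. After a number of iterations that is bounded in $K$, we get
$$p:=\mathsf x\{x<K\}=O(e^{-c'K}).$$

For $l\ge4$ and large $K$ we have $(l-1)(K-\ln r)-K-L\ge K$. So a variable node emits $K$ unless at least two of its check messages are below $K-\ln r$. This gives $p^+\le(lrp)^2$, and $p\to0$. ∎

## VI. Proof of Theorem 3

The constants are chosen in the order $\eta,\beta_0,\beta_1$, then the degrees, and finally $K$. For $\kappa>1$ put
$$\delta_K=rm_1G_K,\qquad\text{so that}\qquad\tau(\delta_K)=K/\ln\kappa .$$

*Failure in (i).* Let $0\le\delta\le\delta'=(1-\varepsilon)\delta_K$. Fix $\beta_1$ small compared with $\beta_0^2$. Let $T_2$ and $T_1$ be the first times at which $|D_t|$ exceeds $K^{-3}$ and $\beta_1$ respectively, each capped at $T$. We follow the decoder in three stages.

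*Up to $T_2$.* For small $\eta$, Lemma 9 gives
$$T_2\le\frac K{\ln((1-3\eta)\kappa)}+O(1)\le\frac{(1-\varepsilon/4)\,\tau(\delta')}{1+2\eta}.$$
In this stage $\rho_t=O(K^{-3})$, which is negligible compared with $\delta'$. By (11) and (P), $v_t\le O(1/K)$.

*From $T_2$ to $T_1$.* For small $\eta$, $|D_t|$ grows by a factor of at least $\kappa^{3/4}$ per iteration. So this stage lasts at most $4\ln K/\ln\kappa+1$ iterations. Since $v_t\le2\eta$, equation (11) gives
$$\max(v_{t+1},0)\le\kappa^{1/8}\max(v_t,0)+O(|D_t|+K^{-2}).$$
Summing the geometric series gives $v_t\le O(K^{-1/2}+|D_t|)$. Hence $b_t\le1+O(\beta_1)$ up to time $T_1$. As $s=b+O(|D|)$, also $s_{T_1}\le1+O(\beta_1)$.

*From $T_1$ to $T$.* This stage lasts $O(\ln(1/\beta_1))$ iterations. By (15), $s_{t+1}\le e^{s_t-1}+o(1)$. Since $\beta_1\ln(1/\beta_1)$ is small, this keeps
$$s_t\le1+O(\beta_1)\le1+\beta_0^2/4 .$$
It follows that $b_t\le1+O(\beta_0)<1+\eta$.

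Thus $b_t$ does not exceed $1+\eta$ in any stage, and $T$ is reached with $|D_T|>\beta_0$. Lemma 10 and (5) give $\mathfrak E(\mathsf x_t)\ge E_0$ for all $t$.

It remains to treat $\theta>\theta^{\rm BP}$. BP is optimal on the computation tree and is monotone in the channel. So SatBP has at least the error probability of BP at $\theta^{\rm BP}$. That is at least $E_0$, by Lemma 7 and (5).

*Success in (i).* By Lemma 11(ii) we may assume $\delta'\le\delta\le1/l$, where now $\delta'=(1+\varepsilon)\delta_K$. Put
$$T'=\frac{(1+\eta)\,\tau(\delta')}{1-2\eta}.$$
For small $\eta$ we have $((1+3\eta)\kappa)^{T'}\le e^{(1-\varepsilon/8)K}$. By Lemma 9, $A_t\le e^{-\varepsilon K/9}$ for $t\le\min(T,T')$. So $\rho_t$ is negligible compared with $\delta'$.

By (11) and (P), $v_t$ would exceed $2\eta$ before time $T'$ unless $T$ came first. Hence $T\le T'$ and $b_T>1+\eta$. Lemma 11(i) applies.

*Part (ii).* Again assume $\delta\le1/l$. By Lemma 9, $\rho_t=O(r^2e^{-K})$ for $t\le T$. If $C$ is large, (11) shows that $v_t$ increases by at least $\delta/2$ at each iteration. So $T$ is finite, $b_T>1+\eta$ and $A_T=O(\sigma)$. Lemma 11(i) applies.

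*Part (iii).* If $\delta\le1/l$, the argument for (ii) brings the symmetrized decoder to a state with $b>1+\eta$ and $A=0$. If $\delta\ge1/l$, take the initial state instead. Switching the flips off at this state gives success by Lemma 11.

If the flips continue, (9) shows that the decoder follows BP for any bounded number of iterations, with an error that vanishes as $K\to\infty$. It therefore reaches $\operatorname{mmse}(\mathsf y)\le1/2$. From then on (10) holds with an additional $4e^{-K}$ in its first inequality. Thus $\limsup\operatorname{mmse}(\mathsf x_t)\le5e^{-K}$. Finally, $\mathfrak E\le\operatorname{mmse}/2$ for symmetric densities.

*Part (iv).* Apply (11) with $\rho_t=0$, and then (P). For small $\eta$, BP first has $b_t>1+\eta$ at time $(1\pm\varepsilon/2)\tau(\delta)$. Before then its error probability is at least $E_0$, by (5). Afterwards it reaches the target in a number of iterations independent of $\delta$, by Lemma 7(i). ∎

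## VII. Discussion

Two channels of the same simple form can require very different saturation levels. To come within $\Delta$ of the BP threshold, $K$ must be of order $\Delta^{-1/2}$ when $\kappa>1$, whereas $K=\ln(1/\Delta)+O(1)$ suffices when $\kappa<1$. In the first case the damage comes from the loss of symmetry and not from the information discarded by clipping. The symmetrized decoder discards more and performs better.

The result has several restrictions. The degree $d_0$ is not explicit, and we do not treat SatBP at $\kappa=1$. The atom at $+\infty$ makes saturation inject the same asymmetry at every iteration, which is what lets us exclude cancellation in Lemma 9. We therefore make no claim about the plain BSC or the Gaussian channel. Nor do we cover the variant in [1] that first saturates the channel symmetrically at a level below $K$. That step serves to ensure stability of zero error, which our channels already have by Lemma 11.

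Finally, our gap is measured from the threshold of a fixed ensemble. Theorem 3 rules out any general guarantee with $K$ sublinear in the number of BP iterations. It does not exclude smaller levels for ensembles designed to approach capacity.
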